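# The Deterministic Round Complexity of Finding a Maximal Matching in a Hidden Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many edge-detecting queries a deterministic algorithm needs to find a maximal matching of a hidden graph in $r$ rounds. This task is the first stage of Shih's algorithm for learning a hidden graph, and Shih asked how to reduce its number of rounds. We prove that on $n$ vertices the optimal total number of queries is $\Theta(n\log n+n^2/r^2)$, for every $r\ge1$. Thus $\Theta(\sqrt{n/\log n})$ rounds are necessary and sufficient for $O(n\log n)$ queries. For graphs with matching number at most $\mu$, where $2\le\mu\le n/2$, and for $r\ge\log n$, we prove the lower bound $\Omega\big(\frac{\mu^2\log n}{r^2\log\mu}\big)$. This bound is tight when $\max(\mu^{\varepsilon},\log^3n)\le r\le\mu^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$.

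# Chapter 1. Introduction

## 1.1. Motivation

In a multiplex PCR experiment, several primers share a tube and one observes whether some two of them react. Many tubes can be processed together, but a tube whose contents depend on an earlier outcome has to wait. A design therefore has two costs: the number of tubes and the number of rounds.

Shih [10] learns all reacting pairs in three stages. The first finds a maximal matching, the second uses it to divide the vertices into independent sets, and the third finds the edges between these sets. The third stage can be run in $O(\log n)$ rounds, but the first finds its edges one after another and may take $\Theta(n\log n)$ rounds. Reducing this number is the first open problem of [10]. We show how far a deterministic algorithm can reduce it.

## 1.2. Mathematical formulation

A graph $G=(V,E)$ has $n$ known vertices and $m$ unknown edges. An *edge-detecting query* names a set $S\subseteq V$ and reports whether $G[S]$ has an edge. All queries of a round are chosen before any of them is answered.

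Let $\mu(G)$ be the size of a maximum matching. For $1\le\mu\le n/2$, consider the deterministic algorithms that find a maximal matching within $r$ rounds whenever $\mu(G)\le\mu$. Let $q(n,\mu,r)$ be their least worst-case total number of queries, and put $q(n,r)=q(n,\lfloor n/2\rfloor,r)$.

Angluin and Chen [3] learn the whole graph with $O(m\log n)$ queries. Shih [10] uses $(2\log n+9)m$, and Chang, Fu and Shih [4] use $m\log n+10m+3n$. Abasi and Bshouty [1] study learning in few rounds. The first stage in [10] finds a maximal matching $M$ with $(2\log n+1)|M|+1$ queries. Finding a single edge deterministically in a fixed number $r$ of rounds takes $\Theta(n^{2/r})$ queries; see Kupfer and Nisan [7].

The closest results concern bipartite graphs and *star queries*, which ask whether one vertex has a neighbor in a given set. Nisan [9] showed that deterministically approximating a maximum matching within a constant factor needs $\tilde\Omega(n^2/r^3)$ star queries per round. Mehra, Mukhopadhyay and Shah [8] improved this to a tight $\tilde\Theta(n^2/r^2)$ *per round* for $2\le r\le\sqrt n$, and they also treat maximal matchings. (Tildes hide logarithmic factors.) On bipartite graphs, star queries are a special case of edge-detecting queries, so these lower bounds do not apply to our model. Indeed, in this range our total is smaller than theirs by a factor of about $r$.

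Our main result is
$$q(n,r)=\Theta\!\left(n\log n+\frac{n^2}{r^2}\right)\qquad\text{for all } n\ge2,\ r\ge1.$$
We also bound $q(n,\mu,r)$. In particular, a deterministic replacement for Shih's first stage with the same order of queries needs $\Omega(\sqrt{\mu/\log\mu})$ rounds when $\log^3n\le\mu\le n/2$, and $O(\sqrt\mu+\log^3n)$ rounds suffice.

We borrow three ideas. The adversary that joins a few new vertices to all their possible neighbors in each round is Nisan's [9], and [8] also builds on it. The reweighting in Section 3.3 follows Clarkson [5]. Lines of a finite plane were used as pools by Alon et al. [2].

# Chapter 2. Preliminaries

## 2.1. Notations

Logarithms have base 2. A vertex set is *positive* if it contains an edge of $G$, and *negative* otherwise. For a graph $L$, let $e_L(U)$ be the number of edges of $L[U]$.

Our algorithms maintain a growing matching $M$. A vertex is *free* if $M$ does not cover it, and an edge is free if both its ends are free. Thus $M$ is maximal exactly when no edge is free.

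We use the following greedy fact. If each vertex occurs at most $d$ times in a list of $j$ edges, then every maximal family of disjoint edges from the list has at least $j/(2d-1)$ members.

## 2.2. Model

All algorithms are deterministic, and only queries and rounds are counted. When a probabilistic argument shows that a suitable choice exists, the algorithm takes the first such choice. We may add isolated dummy vertices, which are left out of the actual queries.

## 2.3. The counting bound

**Lemma 2.3.1.** $q(n,\mu,r)=\Omega(\mu\log n)$.

**Proof.** Fix $\mu$ vertices and give them distinct partners among the other $N=n-\mu\ge n/2$ vertices. There are $N(N-1)\cdots(N-\mu+1)\ge(N!)^{\mu/N}\ge N^{\mu/2}$ such graphs. Each is its own unique maximal matching, so at least $\frac\mu2\log\frac n2$ queries are needed. For $n=2$, one query is needed. □

## 2.4. Finding one edge

The following search is standard; compare [7]. Its input is a positive set $S$ and an integer $t\ge2$.

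**Algorithm A. SEARCH($S,t$)**

1. While $|S|>2$, do lines 2–3.
2. Divide $S$ into $2t$ parts whose sizes differ by at most one.
3. Query all unions of two parts in one round, and replace $S$ by a positive union.

**Lemma 2.4.1.** *Each round uses fewer than $2t^2$ queries. If initially $|S|\le2x$, then after $i$ rounds $|S|\le2\lceil x/t^i\rceil$. The final set is an edge.*

**Proof.** An edge lies in the union of two parts, so a positive union exists. There are $\binom{2t}2$ unions, each of size at most $2\lceil x/t\rceil$. Apply induction. □

# Chapter 3. Main Result

## 3.1. Lower bounds

The adversary keeps a graph $L$ of pairs not yet excluded, and a vertex set $C$. Let $L_C$ consist of the edges of $L$ that meet $C$.

**Algorithm 1. ADVERSARY($k$)**

1. $L\leftarrow K_n$, $C\leftarrow\emptyset$. In each round, do lines 2–4.
2. Read the queries of the round, and add at most $k$ vertices to $C$.
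3. Answer the queries according to $L_C$.
4. Delete from $L$ every pair contained in a set declared negative.

**Lemma 3.1.1.** *Every graph between $L_C$ and $L$ agrees with all answers given. If an algorithm that is correct for $\mu(G)\le\mu$ stops with $|C|<\mu$, then $L$ has a vertex cover of size at most $2|C|$.*

**Proof.** Line 4 never deletes an edge of $L_C$. Hence each set declared positive keeps an edge of $L_C$, while no set declared negative contains an edge of $L$.

Since $\mu(L_C)\le|C|$, the output $M$ is a matching of $L_C$, and $|M|\le|C|$. For any edge $e$ of $L$, the graph $L_C+e$ gives the same answers and has matching number at most $\mu$. So $M$ is maximal in it, and $e$ meets a vertex of $M$. □

While $|C|<\mu$, the answers come from an admissible graph, so the algorithm's bounds on rounds and queries apply. The next lemma specifies line 2.

**Lemma 3.1.2.** *Let $k\ge1$, $1\le a\le2$ and $\emptyset\ne U\subseteq V$. Suppose that $e_L(T)\le\Lambda(|T|/|U|)^a$ for all $T\subseteq U$. In a round with $j$ queries, the adversary can ensure that at most $j\Lambda/k^a$ edges of $L[U]$ are deleted.*

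**Proof.** Choose $k$ vertices of $U$ uniformly and independently. For a query $S$, let $T$ be the set of non-isolated vertices of $L[S\cap U]$, and put $x=|T|/|U|$. If a chosen vertex lies in $T$, the answer is positive. Otherwise the query deletes at most $\Lambda x^a$ edges of $L[U]$. Its expected contribution is therefore at most
$$\Lambda x^a(1-x)^k\le\frac{\Lambda}{k^a}(kx)^ae^{-kx}\le\frac{\Lambda}{k^a},$$
because $y^ae^{-y}\le(a/e)^a\le1$ for $y\ge0$. Sum over the queries and fix a choice that does not exceed the expectation. □

**Theorem 3.1.3.** *Let $k=\lfloor\mu/(4r)\rfloor$ and $q=q(n,\mu,r)$.*

1. *We have $q\ge k^2/2$.*
2. *If $r\ge\log n$ and $k\ge2$, then $q\ge\dfrac{k^2\log n}{10\log\mu}$.*

**Proof.** (1) Assume $k\ge1$, so that $n\ge8$. In every round apply Lemma 3.1.2 with $U=V$, $a=2$ and $\Lambda=\binom n2$. At most $q\binom n2/k^2$ pairs are deleted in all.

By Lemma 3.1.1, the final $L$ has a vertex cover of size at most $2kr\le n/4$. So all pairs among at least $3n/4$ vertices have been deleted. These are more than half of all pairs, which gives $q\ge k^2/2$.

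(2) We may assume $q\le(k^2\log n)/8$. Cut each round into shorter rounds of at most $\lfloor k^2/4\rfloor$ queries. Since $\lfloor k^2/4\rfloor\ge k^2/8$, there are now at most $r+8q/k^2\le2r$ rounds. Hence $|C|\le\mu/2$ throughout.

Put $\delta=1/\log\mu$, so that $k^\delta\le\mu^\delta=2$, and define
$$\Phi=\max_{U\ne\emptyset}\frac{e_L(U)}{|U|^{2-\delta}}.$$
Before each round, choose $U$ attaining the maximum. Lemma 3.1.2 then applies with $a=2-\delta$ and $\Lambda=e_L(U)$. A round with $j\le k^2/4$ queries therefore multiplies $\Phi$ by at least
$$1-2j/k^2\ge2^{-4j/k^2}.$$

Initially $\Phi\ge n^\delta/4$. At the end, $L$ has a vertex cover of size at most $\mu$, so every $U$ satisfies
$$e_L(U)\le|U|\min(|U|,\mu)\le|U|^{2-\delta}\mu^\delta.$$
Thus the final $\Phi$ is at most 2, and $4q/k^2\ge\delta\log n-3$. Part (1) gives $6q/k^2\ge3$. Adding these inequalities proves the claim. □

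When $k<2$, we have $\mu/r<8$ and Lemma 2.3.1 suffices. So for all $\mu\ge2$ and $r\ge\log n$,
$$q(n,\mu,r)=\Omega\!\left(\mu\log n+\frac{\mu^2\log n}{r^2\log\mu}\right).\tag{1}$$

**Remark.** The proof also works if a query may test an arbitrary set of pairs for an edge. In Lemma 3.1.2, take $T$ to be the set of ends of the tested edges of $L[U]$.

## 3.2. An optimal algorithm

### 3.2.1. The algorithm

The main step halves a known vertex cover of the free edges. Let $n\ge16$, $w$ and $s$ be powers of two. Put $b=n/s^2$ and $k=w/s$, and assume
$$2\le s\le w\le n,\qquad b\ge\log n,\qquad b^2\ge n/w.\tag{2}$$
The input is a set $W$ of $w$ vertices that meets every free edge.

Waiting for each batch of searches to finish would lose a logarithmic factor. Instead, we quickly confine each search to a small *reserved* set and let it continue in the background, sharing rounds with later queries. Those queries omit the reserved vertices. Lists record the omissions, and Part 2 deals with them. The queries or searches of one line run in parallel.

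**Algorithm 2. HALVE($W,s$)**

*Part 1.*

1. Divide $V$ into blocks of size $s$, so that $k$ of them form $W$. Let $H$ be the graph joining two distinct blocks whenever at least one lies in $W$. Give each block $X$ an empty list $A_X$.
2. Repeat lines 3–8.
3. Choose an edge-maximal subgraph $B$ of $H$ with maximum degree at most $b$.
4. For each $XY\in B$, query the set $S_{XY}$ of free, unreserved vertices of $X\cup Y$.
5. If $S_{XY}$ is negative, delete $XY$ from $H$, and add to both $A_X$ and $A_Y$ the vertices of $X\cup Y$ that were reserved when the query was made.
6. Choose a maximal matching $P$ among the positive pairs of $B$. For each $XY\in P$, run SEARCH($S_{XY},\lceil\sqrt b\rceil$) for up to 12 rounds.
7. If a resulting set is an edge, add it to $M$. Otherwise reserve it and search it in the background with $t=2$. When that search ends, add its edge to $M$ and release the set.
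8. Leave the loop if $|P|<k/32$ and line 5 deleted fewer than $bk/32$ pairs in this iteration.
9. Wait for all searches. Let $D$ be the union of the blocks that have degree $b$ in the last $B$ or are covered by the last $P$.

*Part 2 (lines 10–15 are skipped if $s\le b^6$).*

10. Divide each block $X$ into $b$ cells of size $s/b$. Give each cell $y\subseteq X$ its own copy $A_y$ of $A_X$. Put $\pi=\lceil kb/16\rceil$.
11. Do lines 12–15 first with $c=s/b^3$, and then with $c=1$.
12. Greedily choose distinct cells $y$ and pairwise disjoint sets $T_y\subseteq A_y$ of size $c$, until $\pi$ cells are chosen or no further choice is possible. If fewer than $\pi$ are chosen, go to line 15.
13. Query the free vertices of each $y\cup T_y$. After a negative answer, remove $T_y$ from $A_y$.
14. Search each positive set with $t=2$. Add to $M$ a maximal disjoint family of the edges found. Go to line 12.
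15. Add the chosen cells and the sets $T_y$ to $D$. Empty the lists of the chosen cells, and remove the vertices of the sets $T_y$ from every list.
16. Output $D$.

### 3.2.2. Analysis

**Lemma 3.2.1.** *Under (2), HALVE takes $O(s)$ rounds and $O(wb)$ queries. Its output meets every remaining free edge and has size at most $w/2$.*

**Proof.** The searches started in line 6 use disjoint sets of free, unreserved vertices, so $M$ remains a matching. Every added edge meets $W$, so at most $w$ edges are added during the whole call.

*The loop in Part 1.* The $k$ blocks of $W$ cover $H$. Hence $H$ starts with at most $kn/s=wb$ edges, $|B|\le bk$ and $|P|\le k$. At most $32s$ iterations have $|P|\ge k/32$, since each pair of $P$ yields an edge of $M$. At most $32s$ iterations delete at least $bk/32$ pairs. So there are at most $64s+1$ iterations. Apart from background searches, each takes at most 13 rounds and $O(bk)$ queries.

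*The set $D$ in line 9.* In the last iteration, at most $2b|P|$ pairs are positive, so $|B|<3bk/32$. Fewer than $6k/32$ blocks have degree $b$, and $P$ covers fewer than $2k/32$ blocks. Thus $D$ consists of fewer than $k/4$ blocks, and $|D|<w/4$.

These blocks cover what remains of $H$. Indeed, a remaining pair outside $B$ has an end of degree $b$. A remaining pair in $B$ was positive, and so it meets $P$.

Let $uv$ be a free edge disjoint from $D$. At least two blocks lie outside $D$, and $uv$ meets $W$. So $uv$ lies in $X\cup Y$ for some original pair $XY$ of $H$ with both blocks outside $D$. That pair was deleted, which means that $u$ or $v$ was reserved at the time. We obtain:

> (∗) Every free edge disjoint from $D$ has one end in the list of the block (or cell) containing its other end.

If $s\le b^6$, then by Lemma 2.4.1 line 6 always returns an edge. All lists are then empty, and $D$ is the required cover. Assume from now on that $s>b^6$.

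*The lists are short.* A reserved set has at most $2s/b^6$ vertices and stays reserved for at most $\log s<b$ rounds. Each iteration creates at most one reserved set meeting a given block. Hence at most $b$ reserved sets meet that block at any time, and two blocks contain at most $4s/b^5$ reserved vertices.

There are at most $wb$ deletions, each affecting two lists, and each list is copied $b$ times. After line 10, the total length of the lists is therefore at most
$$wb\cdot2\cdot\frac{4s}{b^5}\cdot b=\frac{8ws}{b^3}.$$

*Correctness of Part 2.* Lines 13–15 preserve (∗). By maximality of the greedy choice, every list has fewer than $c$ vertices after line 15. So all lists are empty at the end, and $D$ meets every free edge. Each execution of line 15 adds at most $(kb/16)(2s/b)=w/8$ vertices. Therefore $|D|\le w/2$.

*Cost of Part 2.* For $c=s/b^3$, line 13 receives at most $8w$ negative answers. Afterwards, the $nb/s$ lists have total length at most $n/b^2\le w$. So there are at most $w$ negative answers for $c=1$.

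In one execution of line 13, a vertex lies in at most two queried sets. Hence line 14 adds at least one edge for every three positive answers, and there are at most $3w$ positive answers in all. Line 13 thus makes at most $12w$ queries. It is executed at most $12w/\pi\le192s/b$ times.

The costs are collected below.

| Lines | Queries | Rounds |
|---|---|---|
| 4, 6 | $O(sbk)=O(wb)$ | $O(s)$ |
| 7, 9 | $O(w\log s)$ | at most $\log s$ extra |
| 13 | at most $12w$ | at most $192s/b$ |
| 14 | $O(w\log s)$ | $O((s/b)\log s)$ |

Since $\log s<b$, the lemma follows. □

**Theorem 3.2.2.** *For all $n\ge2$ and $r\ge1$,*
$$q(n,r)=\Theta(n\log n+n^2/r^2).$$

**Proof.** The lower bound follows from Lemma 2.3.1 and Theorem 3.1.3(1).

For the upper bound, pad the graph so that $n\ge16$ is a power of two. Let $s_0$ be a power of two with $2\le s_0\le\sqrt{n/\log n}$, and put
$$w_j=n/2^j,\qquad s_j=s_0/2^{\lfloor j/4\rfloor},\qquad b_j=n/s_j^2.$$
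Start with $W=V$. For $j=0,1,\dots$, as long as $w_j>\max(s_0,b_0)$, run HALVE($W,s_j$). Enlarge its output to a set of size $w_{j+1}$, which becomes the new $W$.

We check (2). From $w_j>b_0$ we get $2^j<s_0^2$, so $s_j>\sqrt{s_0}>1$ and hence $s_j\ge2$. Also $s_j\le s_0<w_j$ and $b_j\ge b_0\ge\log n\ge4$. Finally,
$$b_j^2\ge16^{\lfloor j/4\rfloor+1}\ge2^j=n/w_j.$$
Since $\sum s_j=O(s_0)$ and $w_jb_j\le2^{-j/2}nb_0$, these calls take $O(s_0)$ rounds and $O(nb_0)$ queries.

If the final cover has size at most $b_0$, query all pairs meeting it in one round and complete $M$. Otherwise it has size at most $s_0$, so at most $s_0$ further edges can be added. Find them one at a time, by querying the set of free vertices and searching it with $t=\lceil n^{1/4}\rceil$. This takes $O(s_0)$ rounds and $O(s_0\sqrt n)=O(n)$ queries.

We have used at most $K_0s_0$ rounds, for an absolute constant $K_0$, and $O(n^2/s_0^2)$ queries. If $r\ge2K_0$, take the largest power of two $s_0\le\min(r/K_0,\sqrt{n/\log n})$. If $r<2K_0$, query all pairs. □

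## 3.3. Graphs with a small matching number

### 3.3.1. Reducing the number of vertices

Let $g\ge625$ and $N\ge g$ be integers. An *$(N,g)$-routine* is an algorithm that, on every graph with $N$ vertices, returns a matching that is maximal or has at least $N/g$ edges.

**Algorithm 3. REWEIGHT($N,g$)**

1. Give each vertex weight 1. While a query shows that the set of free vertices is positive, do lines 2–5.
2. Make each free vertex a block. Repeatedly merge the two lightest blocks until at most $N$ remain.
3. Query every block. Let $\Gamma$ be the graph on the negative blocks in which $X$ and $Y$ are adjacent when $X\cup Y$ is positive. Pad $\Gamma$ to $N$ vertices and run an $(N,g)$-routine on it.
4. With $t=2$, search each positive block and the union of each pair returned by the routine. Add all edges found to $M$. Call the blocks involved *used*.
5. If fewer than $N/g$ edges were added, multiply by $g$ the weight of each free vertex in a used block.

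A set of negative blocks contains an edge of $\Gamma$ exactly when its union is positive. So a query to $\Gamma$ costs one query to $G$.

**Lemma 3.3.1.** *Suppose that $\mu(G)\le\mu$ and that the routine takes at most $R_0$ rounds and $Q_0$ queries. Put*
$$J=\frac{\mu g}{N}+\frac{4\log n}{\log g}+1.$$
*Then REWEIGHT finds a maximal matching in $O(J(R_0+\log n))$ rounds with $O(J(Q_0+N)+\mu\log n)$ queries.*

**Proof.** It suffices to bound the number of iterations by $J$. At most $\mu g/N$ of them add $N/g$ or more edges.

In any other iteration, the matching of $\Gamma$ is maximal, so every remaining free edge meets a used block. Let $Z$ be the total weight of the free vertices at the start of this iteration. Each block with more than one vertex has weight at most $2Z/N$. The vertex of a used singleton is now matched, because an edge in the union of two negative blocks meets both.

Fewer than $2N/g$ blocks are used. So line 5 multiplies a total weight of at most $4Z/g$ by $g$, and the new total is at most $5Z$.

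If an edge is still free after $j$ such iterations, one of its ends has weight at least $g^{j/2}$. Hence $g^{j/2}\le5^jn\le g^{j/4}n$, which gives $j\le4\log n/\log g$. □

**Theorem 3.3.2.** *There is an absolute constant $K_1$ such that, for $r\ge K_1\log^2n$,*
$$q(n,\mu,r)=O\!\left(\mu\log n+\frac{\mu^2\log n}{r^2}\right).$$

**Proof.** Take $g=625$ and $N=g\lceil\mu/\log n\rceil$, so that $J\le3\log n$. As the routine, use Theorem 3.2.2 with $R_0=\lfloor r/(K_1\log n)\rfloor\ge\lfloor\log n\rfloor$ rounds. Then
$$Q_0+N=O(N\log N+N^2/R_0^2)=O(\mu+\mu^2/r^2).$$
Lemma 3.3.1 gives the query bound. The number of rounds is $O(R_0\log n)$, which is at most $r$ when $K_1$ is large enough. □

**Corollary 3.3.3.** *Consider deterministic algorithms that find a maximal matching of every graph $G$ with $O(\mu(G)\log n+1)$ queries.*

1. *For $\log^3n\le\mu\le n/2$ and large $n$, each of them needs $\Omega(\sqrt{\mu/\log\mu})$ rounds on some graph with $\mu(G)\le\mu$.*
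2. *One of them uses $O(\sqrt{\mu(G)}+\log^3n)$ rounds, without knowing $\mu(G)$.*

**Proof.** (1) Let $r$ be the worst-case number of rounds on these graphs. Apply bound (1) with $r'=\max(r,\lceil\log n\rceil)$ to get $r'=\Omega(\sqrt{\mu/\log\mu})$. For large $n$ this exceeds $\lceil\log n\rceil$, so $r'=r$.

(2) Query $V$, and stop if it is negative. Otherwise run Theorem 3.3.2 with the guesses $\mu=1,2,4,\dots$, capped at $\lfloor n/2\rfloor$, and with $r=\lceil\sqrt\mu+K_1\log^2n\rceil$. Abandon a run when it would exceed either of its bounds.

A completed run is correct, since it ends with a negative query on all free vertices. The first guess with $\mu\ge\mu(G)$ completes. Summing over the guesses gives both bounds. □

### 3.3.2. A range where the lower bound is attained

The second terms of bound (1) and Theorem 3.3.2 differ by a factor $\log\mu$. To remove it, we need a routine in which $g$ is a power of $\mu$.

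Fix $0<\gamma<1/2$; constants may now depend on $\gamma$. Let $p$ be a sufficiently large prime, and let $R$ be an integer with $p^\gamma\le R\le p^{1-\gamma}$. Put
$$g=\lfloor p^{\gamma/10}\rfloor,\qquad b=\lceil\log^2p\rceil,\qquad N=gpR\le p^2.$$
The routine keeps an indexed family $F$ of vertex sets, called *pools*, and it sets some vertices aside. A vertex is *active* if it is free and has not been set aside.

**Algorithm 4. PLANE($p,R$)**

Stop as soon as $|M|\ge pR$.

1. Identify the $N$ vertices with the points $(x,x^2+c)$ of $\mathbb F_p^2$, where $x\in\mathbb F_p$ and $0\le c<gR$. For each of the $p^2+p$ lines, let its vertices form a pool.
2. Run PASS while $|F|>p^2/g^4$.
3. Divide each pool evenly into $g^2$ pieces, and replace it by all unions of two pieces.
4. Run PASS while $|F|\ge4bp$.
5. Set aside every vertex of the remaining pools. Complete $M$ by applying Theorem 3.3.2 to the free edges, with $\mu=\lfloor pR/\sqrt g\rfloor$ and $r=R$.

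*PASS.*

6. Put $f=|F|$ and $h=\lceil\min(f/2,\,p^2/R)\rceil$. Set aside each vertex lying in more than $2f/p$ pools. While $|F|\ge f/2$, do lines 7–8.
7. Choose $h$ pools so that no active vertex lies in more than $8h/p$ of them. Query the active vertices of each, and delete the pools with negative answers.
8. If at least $h/2$ answers are positive, choose $bp$ of the positive sets so that no vertex lies in more than $32b$ of them. Search each with $t=g$, and add to $M$ a maximal disjoint family of the edges found.

**Lemma 3.3.4.** *PLANE is an $(N,g)$-routine with $O(R)$ rounds and $O(p^2)$ queries.*

**Proof.** *The choices exist.* Every pass has $f\ge4bp$, so $h\ge2bp$. We use the Chernoff bound for sampling without replacement [6]: a hypergeometric variable with mean at most $z$ exceeds $2z$ with probability at most $e^{-z/3}$.

Suppose that each active vertex lies in at most a fraction $\lambda/p$ of a family, where $\lambda\ge1$. In a uniform subfamily of size $j\ge bp$, a given active vertex lies in more than $2\lambda j/p$ sets with probability at most $e^{-b/3}<1/N$. So some subfamily satisfies this bound for all active vertices. Use $\lambda=4$ in line 7 and $\lambda=16$ in line 8.

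*Cost of the passes.* Call a step *successful* if the condition in line 8 holds. A successful step adds at least $bp/(64b)=p/64$ edges, so there are at most $64R$ of them. Each takes $O(1)$ rounds and $O(h+bpg^2)=O(p^2/R)$ queries.

Every other step deletes more than $h/2$ pools. In one pass, these steps use at most $2f$ queries and $2f/h=O(1+fR/p^2)$ rounds. In each of lines 2 and 4, the value $f$ starts at no more than $2p^2$ and at least halves from one pass to the next. So there are $O(\log p)$ passes, and together they take $O(R)$ rounds and $O(p^2)$ queries.

*Few vertices are set aside.* In a pass of line 2, let $d$ count the remaining lines through a uniform point of $\mathbb F_p^2$. Then $\mathbb E d=f/p$. Two lines share at most one point, so $\mathbb E\,d(d-1)\le f^2/p^2$ and $\operatorname{Var}d\le f/p$. By Chebyshev's inequality, the pass sets aside at most $p^3/f\le pg^4\le pR/g$ vertices.

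A line meets each parabola in at most two points, so an original pool has at most $2gR$ vertices. After line 3, every pool has at most $6R/g$ vertices. Counting incidences shows that a pass of line 4 sets aside at most $3pR/g$ vertices. Line 5 sets aside at most $24bpR/g$. The total is $O(bpR/g)$, which is at most $\lfloor pR/\sqrt g\rfloor$ for large $p$.

*The last step.* Throughout lines 1–4, every edge between active vertices lies in a pool. So in line 5, the vertices set aside cover all free edges. The stated bound on the matching number therefore holds, and $R\ge K_1\log^2N$. Theorem 3.3.2 completes the matching with $O(pR\log N+(p^2/g)\log N)=O(p^2)$ queries. □

**Theorem 3.3.5.** *Fix $0<\varepsilon\le1/4$. If $2\le\mu\le n/2$ and $\max(\mu^\varepsilon,\log^3n)\le r\le\mu^{1/2-\varepsilon}$, then*
$$q(n,\mu,r)=\Theta\!\left(\frac{\mu^2\log n}{r^2\log\mu}\right),$$
*with constants depending only on $\varepsilon$.*

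**Proof.** The lower bound is (1). For the upper bound, we may assume that $n$ is large, and hence that $r$ and $\mu$ are large. Put
$$\ell=\frac{\log n}{\log\mu},\qquad R=\left\lfloor\frac r{K_2\ell}\right\rfloor,$$
where the constant $K_2\ge1$ is chosen below. Since $\ell\le r^{1/3}$, we have $R\ge\sqrt r\ge\log n$.

Choose a prime $p$ between $\mu/(\ell R)$ and $2\mu/(\ell R)$. Then $p=\Theta(\mu/r)$ and $\mu^{1/2+\varepsilon}\le p\le\mu$. It follows that $p^{\varepsilon/2}\le R\le p^{1-2\varepsilon}$, so Lemma 3.3.4 applies with $\gamma=\varepsilon/2$.

Use PLANE in REWEIGHT. We have $\mu g/N\le\ell$ and $\log g=\Omega(\log\mu)$, so $J=O(\ell)$. The number of rounds is $O(\ell R)$, with a constant independent of $K_2$. It is therefore at most $r$ when $K_2$ is large enough.

The number of queries is $O(\ell p^2+\mu\log n)$. Since $\mu\log n=\ell\mu\log\mu=O(\ell p^2)$, this is $O(\ell\mu^2/r^2)$. □

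# Concluding remarks

With $O(n\log n)$ queries, the first stage of Shih's algorithm can be carried out deterministically in $O(\sqrt{n/\log n})$ rounds, and this order cannot be improved. Our lower bounds concern deterministic algorithms for this stage. They do not apply to randomized algorithms, and they do not rule out learning the whole graph in few rounds with the larger budget $O(m\log n)$.

Two questions remain open here.

1. Is bound (1) tight for all $r\ge\log^3n$? Outside the ranges settled above, our bounds may differ by a factor $O(\log\mu)$.
2. What is the exact trade-off when the number $m$ of edges is also bounded?

# References

[1] H. Abasi and N. H. Bshouty, On learning graphs with edge-detecting queries, ALT 2019, PMLR 98, 3–30, 2019.

[2] N. Alon, R. Beigel, S. Kasif, S. Rudich and B. Sudakov, Learning a hidden matching, SIAM J. Comput. 33, 487–501, 2004.

[3] D. Angluin and J. Chen, Learning a hidden graph using $O(\log n)$ queries per edge, J. Comput. System Sci. 74, 546–556, 2008.

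[4] H. Chang, H.-L. Fu and C.-H. Shih, Learning a hidden graph, Optimization Letters 8, 2341–2348, 2014.

[5] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42, 488–499, 1995.

[6] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58, 13–30, 1963.

[7] R. Kupfer and N. Nisan, Finding a hidden edge, arXiv:2207.02344, 2022.

[8] S. Mehra, S. Mukhopadhyay and V. Shah, Bipartite matching with few rounds of demand queries, arXiv:2610.18777, 2026.

[9] N. Nisan, The demand query model for bipartite matching, SODA 2021; arXiv:1906.04213.

[10] C.-H. Shih, Learning a Hidden Graph with Adaptive Algorithm, Master's thesis (advisor H.-L. Fu), National Chiao Tung University, 2008.
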